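\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Twenty (Ever Dearer) Questions: Subquadratic Prefix Coding for Fixed Convex Polynomial Penalties and for Minimum Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Package-Merge algorithm finds an optimal $D$-ary prefix code with $n$ codeword lengths in $[l_{\min},l_{\max}]$ for any convex increasing penalty. Its running time, $O(n(l_{\max}-l_{\min}))$, is quadratic in the worst case. Near-linear algorithms are known for expected length, but they do not extend even to mean square length. We give a deterministic $O(n^{3/2}\log^2 n)$-time algorithm for every fixed $D$ and every fixed convex increasing polynomial penalty of degree at least two, with arbitrary length bounds. When there is no upper bound on length, the method handles all quadratic penalties at once. We show that the convex trade-off between mean and mean square length then has only $O(n^{3/2}\log n)$ vertices, and we find them all in $O(n^{3/2}\log^7 n)$ time. This solves Larmore's minimum-delay coding problem within the same time; the best published bound known to us is $O(n^4)$. Time counts exact arithmetic operations and comparisons.
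\end{abstract}

\section{Introduction}

Suppose that a player of Twenty Questions must pay for each question, and that the price keeps rising: one dollar for the first, three for the second, five for the third, and so on. A game of $l$ questions then costs $l^2$ dollars, and the best strategy changes. Given four objects with probabilities $(0.45,0.2,0.2,0.15)$, Huffman's strategy \cite{Huff} identifies them with $(1,2,3,3)$ questions. It averages $1.9$ questions and $4.4$ dollars. Always asking two questions is slower, but it costs only $4$ dollars.

Rising prices occur naturally in communication, where a long codeword delays every message waiting behind it. Suppose that input symbols arrive as a Poisson process of rate $\lambda>0$ and that one output symbol is sent per unit of time. If codeword length has mean $u$ and mean square $v$, the expected delay is
\begin{equation}
\Delta(u,v)=u+\frac{\lambda v}{2(1-\lambda u)}
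\label{delay}
\end{equation}
for $\lambda u<1$, and infinite otherwise. Minimizing (\ref{delay}) over all prefix codes is Larmore's \emph{minimum-delay problem} \cite{Larm}.

Baer \cite{Baer20} combined rising prices with nonbinary answers and with limits on the number of questions. His length-bounded problem is
$$
\begin{array}{ll}
\mbox{Given} & p_1,\ldots,p_n>0,\ \sum_i p_i=1;\ D\ge 2;\\
& \varphi \mbox{ convex and increasing on } \mathbb{R}_+\\
\mbox{Minimize} & \sum_i p_i\,\varphi(l_i-s)\\
\mbox{subject to} & \sum_i D^{-l_i}\le 1;\\
& l_i\in\{l_{\min},\ldots,l_{\max}\}.
\end{array}
$$
Baer takes $s=l_{\min}$. We also allow $s=0$, so that the one function $\varphi(l)=l^2$ covers both of his quadratic examples. He solves the problem in $O(n(l_{\max}-l_{\min}))$ time and asks whether his running times can be improved. For linear $\varphi$ there is now an $O(n\log n)$ bound \cite{ChLi}. For $\varphi(l)=l^2$ we know of no earlier worst-case bound below $O(n^2)$, even without length constraints.

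We prove three results. The first is that, for fixed $D$ and a fixed convex increasing polynomial $\varphi$ of degree at least two, the length-bounded problem can be solved in $O(n^{3/2}\log^2n)$ time (Theorem~\ref{poly}). The other two assume fixed $D$ and no upper bound on length. The convex trade-off between $u$ and $v$ has $O(n^{3/2}\log n)$ vertices, which can be listed in $O(n^{3/2}\log^7n)$ time (Theorem~\ref{hull}). A minimum-delay code can be found in that time as well (Theorem~\ref{mindelay}).

All algorithms are deterministic and exact. As in the work we compare with, arithmetic operations and comparisons on real numbers take unit time. Constants may depend on $D$ and $\varphi$, so we assume throughout that $n$ is sufficiently large.

Section~\ref{prior} reviews earlier work, and Section~\ref{paths} expresses codes as paths. Sections~\ref{huffman} and~\ref{mono} show that optimal paths are confined by the Huffman tree and vary monotonically with depth. Section~\ref{portals} cuts them into pieces that can be shared among depths. Sections~\ref{algorithm} and~\ref{frontier} give the algorithms, and Section~\ref{extensions} treats limited fringe and discusses what remains open.

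\section{Prior Work}
\label{prior}

Three families of methods are relevant. Greedy merging handles the linear and exponential penalties when length is unconstrained \cite{Huff,Humb}. It does not handle other polynomials.

The second family is based on nodesets. Larmore \cite{Larm} solved the binary quadratic problem in $O(n^3)$ time. He showed that a minimum-delay code can be found on the convex hull of the achievable pairs $(u,v)$, which gave an $O(n^5)$ algorithm. Baer extended the Package-Merge algorithm of Larmore and Hirschberg \cite{LaHi} to convex penalties, lowering these bounds to $O(n^2)$ and $O(n^4)$ \cite{Baer06}, and then to $D$-ary length-bounded codes \cite{Baer20}. These are the bounds that we improve.

The third family represents a code by a path in a graph with the concave Monge property \cite{LaPr,GoZh}. For the linear penalty, a length limit becomes a limit on the number of edges. Schieber \cite{Schi} solved that path problem in $n^{1+o(1)}$ time, and Chi and Lian \cite{ChLi} recently reached $O(n\log n)$. Both methods require the weight of an edge to be independent of its place in the path. This is false for nonlinear penalties.

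We also borrow several techniques. That a flatter penalty yields a flatter tree is due to Larmore \cite{Larm}, and Section~\ref{mono} adapts this principle to an upper bound on length. Liddell and Moffat \cite{LiMo} use the Huffman code as a guide for Package-Merge. Seddighin and Seddighin \cite{SeSe}, working on dynamic Huffman coding, divide weights into bands by magnitude, choose the boundaries by averaging, and treat small and large bands differently. We do the same, although our bands are only one level wide and serve a different purpose. Recursing on a parameter while discarding the settled part of a monotone solution is familiar from parametric flows \cite{GGT}.

\section{Path Notation}
\label{paths}

As in \cite{Huff,Baer20}, add at most $D-2$ dummy inputs of probability zero so that $D-1$ divides $n-1$. This does not change the optimum. We assume $D^{l_{\min}}<n\le D^{l_{\max}}$, since other instances are trivial or infeasible.

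Let $w_1\le\cdots\le w_n$ be the probabilities in increasing order, and let $w_y=\infty$ for $y>n$. Put $S(y)=w_1+\cdots+w_y$ for $0\le y\le n$ and $S(y)=\infty$ otherwise. Define
$$
m=\frac{n-1}{D-1},\quad q_0=\frac{n-D^{l_{\min}}}{D-1},\quad J=\lceil\log_D n\rceil .
$$
A full code tree has $m$ internal nodes, so we may assume $l_{\max}\le l_{\min}+m$.

The \emph{levels} are $x_0,x_0+1,\ldots,L$, where $x_0=l_{\min}-s+1$ and $L=l_{\max}-s$. The price of level $x$ is $\delta(x)=\varphi(x)-\varphi(x-1)$, which is positive and nondecreasing. The \emph{vertices} are $0,\ldots,m$. Set $F_{L+1}(0)=0$ and $F_{L+1}(a)=\infty$ for $a>0$, and let
\begin{equation}
F_x(a)=\min_{0\le b\le m}\{\delta(x)S(Da-b)+F_{x+1}(b)\}.
\label{rec}
\end{equation}
Thus $F_x(a)$ is the least cost of a path from vertex $a$ at level $x$ to vertex $0$. The following is a form of the known reduction \cite{Baer20,GoZh,LaPr}.

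\begin{lemma}
\label{reduction}
The optimal penalty is $F_{x_0}(q_0)+\varphi(x_0-1)$, and an optimal path yields an optimal length vector in $O(n)$ time.
\end{lemma}

\begin{IEEEproof}
Some optimal code tree is full and has its lengths ordered by probability \cite{Baer20}. Let $a_t$ count its internal nodes of depth at least $l_{\min}+t$. Then $a_0=q_0$, and exactly $Da_t-a_{t+1}$ leaves are deeper than $l_{\min}+t$. The path $(a_t)$ therefore costs the penalty less $\varphi(x_0-1)$.

Conversely, take a path of finite cost from $q_0$ and put $y_t=Da_t-a_{t+1}$. Give the input of weight $w_i$ the length $l_{\min}+k_i$, where $k_i=|\{t:y_t\ge i\}|$. Then
$$
q_0=\sum_t y_tD^{-t-1}\le\sum_i\frac{1-D^{-k_i}}{D-1},
$$
which rearranges to the Kraft inequality. The path charges input $i$ for $k_i$ distinct levels, and the code charges it for the cheapest $k_i$ levels. Hence the code costs no more than the path.
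\end{IEEEproof}

We next write Package-Merge as an operation on lists.

\begin{definition}
A \emph{list} is a nondecreasing sequence $B(1),\ldots,B(m)$ in $[0,\infty]$, extended by $B(a)=\infty$ for $a>m$. To form the list $\Pi B$, merge $B(1),\ldots,B(m)$ with $w_1,\ldots,w_n$, placing the $w_i$ first among ties. Then sum the first $Dm$ of these $Dm+1$ entries in consecutive groups of $D$.
\end{definition}

Let $r(x)=\delta(x+1)/\delta(x)\ge1$. Let $B_L=\infty$ be the all-infinite list, and put
\begin{equation}
B_x=r(x)\,\Pi B_{x+1}.
\label{pm}
\end{equation}
Downward induction shows that $F_{x+1}(b)=\delta(x)\sum_{c\le b}B_x(c)$, because (\ref{rec}) then selects the $Da$ smallest entries of the merge of $B_x$ with the $w_i$. Each level takes $O(n)$ time.

When $F_x(a)$ is finite, let the \emph{successor} $g_x(a)$ be the least minimizer in (\ref{rec}). It is the number of entries of $B_x$ among the first $Da$ entries of the merge. So, for $1\le b\le\min\{m,Da\}$,
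\begin{equation}
g_x(a)\ge b\iff B_x(b)<w_{Da-b+1}.
\label{test}
\end{equation}
The successor does not decrease when $a$ increases or when the list decreases. Following successors gives an optimal path, which we call \emph{canonical}.

\section{Packages and the Huffman Tree}
\label{huffman}

Let $H(a)$ be the weight of the $a$th internal node that Huffman's algorithm creates, and let $H(0)=0$. That algorithm consumes all nodes but the root in nondecreasing order, $D$ at a time, so $\Pi H=H$. Write $g_*(a)$ for the successor that (\ref{test}) defines when $H$ replaces $B_x$.

After $J$ rounds, a package is within one rank of its Huffman counterpart, apart from the growth in prices over those rounds.

\begin{lemma}
\label{shift}
For every $x\le L$ we have $B_x\ge H$. If $x\le L-J$, then for all $a\ge1$,
$$
B_x(a)\le r(x)r(x+1)\cdots r(x+J-1)\,H(a+1),
$$
and $F_x$ is finite at every vertex.
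\end{lemma}

\begin{IEEEproof}
The map $\Pi$ is monotone, and $\Pi(cB)\le c\,\Pi B$ for $c\ge1$. The first claim follows from (\ref{pm}) and $\Pi H=H$.

Suppose that $B(a)\le H(a+j)$ for all $a$. Up to any finite threshold, $B$ has at most $j$ fewer entries than $H$. So entry $i$ of the merge for $B$ is at most entry $i+j$ of the merge for $H$. Summing over groups gives $\Pi B(a)\le H(a+\lceil j/D\rceil)$. Every list satisfies the hypothesis with $j=m$, and therefore $\Pi^JB(a)\le H(a+1)$ for every list $B$. Apply this to $B_{x+J}$ after moving the factors $r(\cdot)$ in (\ref{pm}) to the front.

Finally, $B_x(m-1)$ is finite, so the merge has at least $Dm$ finite entries.
\end{IEEEproof}

\begin{lemma}
\label{envelope}
Let $a\ge1$ and $F_x(a)<\infty$. Put $b=g_x(a)$ and $b^*=g_*(a)$. Then
$$
b\le b^*<a,\qquad H(b^*)\le H(a+1)/D.
$$
If also $B_x(c)\le\rho H(c+1)$ for all $c\ge 1$, then
$$
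\rho H(b+2)\ge\max\{H(b^*),\,H(a)/D\}.
$$
\end{lemma}

\begin{IEEEproof}
Since $B_x\ge H$, we have $b\le b^*$. Let $M$ be the merge of $H$ with the $w_i$. Because $\Pi H=H$,
$$
\max\{H(b^*),H(a)/D\}\le M(Da)\le H(a+1)/D.
$$
At most $D-2$ entries of $M$ are zero, so $H(a)\ge M(Da-1)+M(Da)>M(Da)$. Hence $b^*<a$. The entry $B_x(b+1)$ comes after place $Da$ in its own merge, which dominates $M$. Thus $\rho H(b+2)\ge B_x(b+1)\ge M(Da)$.
\end{IEEEproof}

\section{Monotonicity}
\label{mono}

Put $T=\lceil\sqrt n\log_2 n\rceil$. We treat two settings together.

In the \emph{bounded setting}, $\varphi$ is a fixed convex increasing polynomial of degree at least two. If $L\le3T$, Package-Merge already takes $O(n^{3/2}\log n)$ time, so assume $L>3T$. The \emph{good levels} are the integers from $T$ to $L'=L-9J-2$. With $d=\deg\delta\ge1$, the first two derivatives of $\ln\delta(x)$ are $d/x+O(x^{-2})$ and $-d/x^2+O(x^{-3})$. Since $L\le2n$, it follows for $T\le x\le L$ that
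\begin{equation}
r(x)=1+\Theta(1/x),\qquad \frac{r(x)}{r(x+1)}\ge1+\frac1{8n^2}.
\label{margin}
\end{equation}

In the \emph{frontier setting}, there is no upper bound on length, $x$ is any positive real number, and $\delta(x)=x$. A path starting at $x$ uses levels $x,x+1,\ldots$. The path $a,a-1,\ldots,0$ has finite cost, and canonical paths strictly decrease until they reach $0$. Hence $F_x(a)$ is the same for every horizon of at least $m$ levels. We use this common value, to which all the preceding lemmas apply. It is continuous and piecewise linear in $x$. Here the good levels are the reals $x>T$.

In both settings, Lemma~\ref{shift} shows that the second part of Lemma~\ref{envelope} holds at every good level with
$$
\rho=r(T)^J,\qquad \eta:=\log_D\rho=\Theta(n^{-1/2}).
$$

\begin{lemma}
\label{monotone}
The list $B_x$ is nonincreasing in $x$, and so $g_x(a)$ is nondecreasing in $x$. This holds over the good levels in the bounded setting, and over all $x>0$ in the frontier setting.
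\end{lemma}

\begin{IEEEproof}
In the frontier setting, $B_x$ arises from the all-infinite list by $m$ rounds of (\ref{pm}), and each factor $r(x+t)=1+1/(x+t)$ decreases with $x$.

In the bounded setting two effects compete. Increasing $x$ lowers the factors, but it also brings the last level closer. We show that the second effect is the smaller one.

Let $x$ be good, and let tildes denote the problem whose last level is $L-1$. The lists $\tilde B_x$ and $B_{x+1}$ arise from the same number of rounds, and every factor used for the first exceeds the corresponding factor used for the second. Keeping only the gain in the outermost factor, (\ref{margin}) gives
\begin{equation}
\tilde B_x\ge\left(1+\frac1{8n^2}\right)B_{x+1}.
\label{gain}
\end{equation}
Also $\tilde B_x\ge B_x$, by monotonicity of $\Pi$.

Fix $a\ge1$. Follow the canonical path $a=a_0,a_1,\ldots$ from level $x+1$ for $8J+1$ steps, reaching vertex $a'$ at level $x'=x+8J+2$. These steps are also available in the shortened problem. By Lemma~\ref{shift} for that problem,
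\begin{align*}
\delta(x)\bigl(\tilde B_x(a)-B_x(a)\bigr)
&\le\tilde F_{x+1}(a)-F_{x+1}(a)\\
&\le\tilde F_{x'}(a')\\
&\le\delta(x'-1)\,a'\rho H(a'+1).
\end{align*}
If $a'=0$, the right side is zero. Otherwise Lemma~\ref{envelope} gives
$$
H(a_{t+2})\le H(a_{t+1}+1)/D\le H(a_t)/D
$$
along the path. Hence $H(a'+1)\le H(a_{8J})\le n^{-4}H(a)\le n^{-4}B_x(a)$.

Both $\rho$ and $\delta(x'-1)/\delta(x)$ are at most $2$ for large $n$. We conclude that $\tilde B_x\le(1+4n^{-3})B_x$. Together with (\ref{gain}), this gives $B_x\ge B_{x+1}$.
\end{IEEEproof}

\section{Bands and Portals}
\label{portals}

\emph{The main idea:} Package-Merge computes $F_x(a)$ one level at a time. We instead fix a vertex and compute it as a function of $x$, which changes form only when the canonical path changes. Lemma~\ref{monotone} still allows order $n$ changes of successor at each of order $n$ vertices. We therefore compute the function only at selected vertices, called portals. They are placed so that the path from a portal to the next one sweeps, as $x$ grows, across a small region only once.

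\subsection{Choosing the portals}

Assign coordinates to the vertices by
$$
z(a+1)-z(a)=\min\Bigl\{2,\ \log_D\frac{H(a+1)}{H(a)}\Bigr\}
$$
for $1\le a<m$, with $z(0)=-\infty$ and $z(a)=\infty$ for $a>m$. Among $\lfloor1/\eta\rfloor$ disjoint arcs of length $\eta$ modulo $1$, some arc contains at most $2\eta m=O(\sqrt n)$ of the coordinates. Choose $z(1)$ so that this arc is $[0,\eta)$.

Logarithms are only notation here. The comparisons can be made multiplicatively, and capping the increments lets us find the integer parts one after another. The construction takes $O(n\log n)$ time.

Capping does not increase a sum of increments, and it does not take a sum of at least $1$ below $1$. Thus Lemma~\ref{envelope} gives, at every good level and with its notation,
\begin{align}
z(b)&\le z(a+1)-1,\label{up}\\
z(b+2)&\ge\max\{z(b^*),\,z(a)-1\}-\eta.\label{down}
\end{align}

\begin{definition}
For an integer $k$, \emph{band} $k$ is $V_k=\{a:k\le z(a)<k+1\}$. Vertex $0$ forms band $-\infty$ by itself. A band is \emph{wide} if it has more than $\sqrt n$ vertices. A vertex $a\in V_k$ is \emph{regular} if $V_k$ is wide, $z(a)\ge k+\eta$, and $z(a+2)<k+1$. Every other vertex is a \emph{portal}.
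\end{definition}

The regular vertices of a band form an interval. There are at most $\sqrt n$ wide bands, and together they contain $O(\sqrt n)$ portals. Let
$$
U_k=\{b:z(b)<k+1,\ z(b+2)\ge k\}.
$$
This interval consists of $V_k$ and at most two further vertices, which are portals. At good levels, (\ref{up}), (\ref{down}) and $b\le b^*$ imply two facts.
\begin{enumerate}
\item The successor of a regular vertex of $V_k$ lies in $U_{k-1}$.
\item If $g_*(q)\ge1$ lies in band $\kappa$, the successor of $q$ lies in the interval $U_\kappa\cup U_{\kappa-1}$.
\end{enumerate}

\subsection{Traces}

A \emph{start} is a pair $(q,t_0)$. There is one start $(q,1)$ for each portal $q\ge1$, and there is one \emph{source start} $(q_0,T)$. The \emph{trace} of a start at level $x$ is the canonical path $a_0=q$, $a_{t+1}=g_{x+t}(a_t)$, stopped at the first step $e\ge t_0$ at which $a_e$ is a portal. Fact 1 gives $e<t_0+h$, where $h=\lfloor\sqrt n\rfloor+1$.

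We use only the following values of $x$, so that Facts 1 and 2 apply wherever they are needed. In the bounded setting, $T\le x\le L'-h$ for a portal start and $x=x_0$ for the source start. In the frontier setting, $x>T$ for a portal start and $x>0$ for the source start.

To compare traces of different lengths, we embed them in totally ordered \emph{layers} $A_0,A_1,\ldots$ of \emph{positions}. Let $A_0=\{q\}$. For the source start, let $A_t=\{0,\ldots,m\}$ for $1\le t\le T$. For a portal start, let $A_1$ consist of the vertices below $q$ in the interval of Fact 2, or let $A_1=\{0\}$ if $g_*(q)=0$. Identify each $a\in A_{t_0}$ with the pair $(k,a)$, where $k$ is its band.

For $j\ge1$ and for each label $k$ occurring in $A_{t_0}$, layer $A_{t_0+j}$ contains two \emph{markers}, $(k,-\infty)$ and $(k,+\infty)$. It also contains the vertex positions $(k,a)$ for $a\in U_{k-j}$, provided that $A_{t_0}$ has a regular vertex of $V_k$ and that $V_k,\ldots,V_{k-j+1}$ are all wide. Pairs are ordered lexicographically. The first layer without vertex positions is the last layer, and we collapse it to one marker.

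A \emph{stop} is a position at a step $t\ge t_0$ whose vertex is a portal. Define $\Gamma_{x,t}:A_t\to A_{t+1}$ as follows.
\begin{itemize}
\item A vertex position $a$ that is not a stop moves to $g_{x+t}(a)$, keeping its label if $t\ge t_0$.
\item A stop $(k,a)$ at step $t_0+j$ moves to $(k,+\infty)$ if $a$ exceeds every regular vertex of $V_{k-j}$, and to $(k,-\infty)$ otherwise.
\item A marker stays where it is.
\end{itemize}
Let $\pi_t(x)$ be the position reached from $q$ after $t$ steps. These positions are the trace, padded with markers. Let $N=\sum_t|A_t|$ be the \emph{size} of the start.

\begin{lemma}
\label{order}
The position $\Gamma_{x,t}(\pi)$ is nondecreasing in both $x$ and $\pi$. Consequently each $\pi_t(x)$ is nondecreasing in $x$, and the trace changes at most $N$ times.
\end{lemma}

\begin{IEEEproof}
For $t<t_0$ this follows from (\ref{test}) and Lemma~\ref{monotone}. For $t\ge t_0$ labels are preserved, so consider one label. Its positions are, in order, the lower marker, the lower stops, the regular vertices, the upper stops, and the upper marker. The first two groups move to the lower marker and the last two to the upper marker. The regular vertices move between the markers by $g_{x+t}$, which is monotone in both arguments. The claim for $\pi_t$ follows by induction, and $\pi_t$ can increase at most $|A_t|-1$ times.
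\end{IEEEproof}

\begin{lemma}
\label{size}
The sizes of the portal starts sum to $O(n^{3/2})$. The source start has size $O(n^{3/2}\log n)$.
\end{lemma}

\begin{IEEEproof}
The source start has at most $T+h+1$ layers, each of size $O(n)$.

Call a maximal sequence of consecutive wide bands a \emph{run}. Consider a portal $q$ with $g_*(q)\ge1$ in band $\kappa$; the other portal starts have constant size. At most four labels occur in $A_1$, and only $\kappa$ and $\kappa-1$ can label regular vertices. If neither of these two bands is wide, the size is $O(\sqrt n)$. Otherwise, assign $q$ to the unique run containing one of them. Each of the two labels then passes through bands of that run and one further band, which is not wide. The size is therefore $O(R)$, where $R>\sqrt n$ is the number of vertices in the run.

It remains to show that only $O(\sqrt n)$ portals are assigned to each run. Let $c$ be the largest vertex in the run or in the band immediately above it. If $q$ is assigned to the run, then $g_*(q)\le c$, and $q$ exceeds the smallest vertex of the run. Either $q\le c+1$, or, by (\ref{down}),
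$$
z(c+2)\le z(q)\le z(c+2)+1+\eta.
$$
So $q$ lies in the run or in one of at most five other bands. These contain $O(\sqrt n)$ portals in all. The runs are disjoint, and the bound follows.
\end{IEEEproof}

\section{An Algorithm for Polynomial Penalties}
\label{algorithm}

\subsection{Tables}

We store a piecewise polynomial function of bounded degree as a \emph{table}: a balanced search tree whose leaves are its pieces. Each tree node carries a pending transformation
$$
f(x)\mapsto f(x+e)+P(x),
$$
where $P$ is a polynomial of bounded degree. Such transformations compose in constant time. We use the usual split and join operations \cite{Tarj} and copy every node that is altered, so that old tables remain intact \cite{DSST}.

For tables with $n^{O(1)}$ pieces, each of the following then takes $O(\log n)$ time: evaluating at a point, finding the $i$th breakpoint, restricting to an interval, shifting the argument, adding a polynomial, and concatenating.

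We build the table of $x\mapsto F_x(q)$ on the good levels for each portal $q$, in increasing order of $q$. The table for $0$ is identically zero. All stops of the start $(q,1)$ are smaller than $q$, so their tables are already available. The source start is processed last.

\subsection{Finding all traces of a start}

\begin{definition}
A \emph{box} consists of an interval $I$ of values of $x$, steps $t_1<t_2$, and intervals $C_t\subseteq A_t$ for $t_1\le t\le t_2$. We require that $C_{t_1}$ and $C_{t_2}$ be singletons and that, for all $x\in I$,
$$
\pi_{t_1}(x)\in C_{t_1},\qquad
\Gamma_{x,t}(C_t)\subseteq C_{t+1}\quad(t_1\le t<t_2).
$$
Its \emph{area} is $\sum_t|C_t|$.
\end{definition}

The full layers form a box. A box can be cut in two at any intermediate step whose interval is a singleton. We always make all such cuts, and we discard boxes without intermediate steps.

\begin{lemma}
\label{evaluate}
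Given a box and $x\in I$, the positions $\pi_t(x)$ for $t_1\le t\le t_2$ can be found in $O(\log n)$ time per unit of area.
\end{lemma}

\begin{IEEEproof}
Working backward from $t_2$, we give each vertex position $a\in C_t$ the value $F_{x+t}(a)$, less one constant common to the box. If $C_{t_2}$ is a vertex position, we give it the value $0$. In that case no earlier $C_t$ contains a stop, because a stop leads only to markers. If $C_{t_2}$ is a marker, the constant is zero and the values of stops are read from their tables.

Every other vertex position in $C_t$ has its true successor in $C_{t+1}$. Its candidates there are consecutive vertices, and the test (\ref{test}) uses only the difference between two consecutive values. Successors are nondecreasing, so one joint scan of $C_t$ and $C_{t+1}$ finds all of them. Then (\ref{rec}) gives the values. A forward pass from $C_{t_1}$ gives the positions.
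\end{IEEEproof}

To \emph{split} a box at $x^*\in I$, first find the positions $\pi_t(x^*)$. For $x<x^*$ keep the part of each $C_t$ up to and including $\pi_t(x^*)$. For $x>x^*$ keep the part from $\pi_t(x^*)$ onward. By Lemma~\ref{order} both results are boxes, and we cut them at singletons.

For each $t$, a split preserves the sum of the quantities $|C_t|-1$. At an intermediate step, $|C_t|\le2(|C_t|-1)$. Thus, in any recursive sequence of splits,
\begin{equation}
\mbox{the total area at each recursion depth is } O(N).
\label{area}
\end{equation}

\begin{lemma}
\label{discrete}
In the bounded setting, the step functions $\pi_t$ of a portal start of size $N$, and the table of $F_x(q)$ for $T\le x\le L'-h$, can be found in $O(N\log^2n)$ time.
\end{lemma}

\begin{IEEEproof}
Split each box at the middle integer of $I$, until $I$ is empty. The depth is $O(\log n)$, so Lemma~\ref{evaluate} and (\ref{area}) bound the time by $O(N\log^2n)$. Each value $\pi_t(x)$ is determined either by a split at $x$ or by $C_t$ becoming a singleton on an interval containing $x$. Recording these findings gives the step functions.

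Now sort their at most $N$ jumps. Between jumps the trace $(a_0,\ldots,a_e)$ is constant, and
\begin{equation}
F_x(q)=\sum_{t<e}\delta(x+t)S(Da_t-a_{t+1})+F_{x+e}(a_e).
\label{splice}
\end{equation}
The sum is a polynomial in $x$ of bounded degree. A jump of one $\pi_t$ affects at most two of its terms, so we can maintain the sum and the stop in one sweep, handling simultaneous jumps together. On each interval, take the corresponding part of the table of $a_e$, shift it by $e$, add the polynomial, and append the result. This takes $O(N)$ table operations. Every table has at most $L$ pieces, since its domain consists of integers.
\end{IEEEproof}

\begin{theorem}
\label{poly}
Fix $D\ge2$ and a polynomial $\varphi$ of degree at least two that is convex and increasing on $\mathbb{R}_+$. For any probabilities, any feasible $l_{\min}$ and $l_{\max}$, and $s\in\{0,l_{\min}\}$, an optimal length vector for the length-bounded problem can be found deterministically with $O(n^{3/2}\log^2n)$ arithmetic operations and comparisons.
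\end{theorem}

\begin{IEEEproof}
Run Package-Merge on the $O(\sqrt n)$ levels after $L'-h$, and keep its results. Build the table of each portal by Lemma~\ref{discrete}, appending the $h$ known values for $L'-h<x\le L'$. Then apply Lemma~\ref{evaluate} to the full layers of the source start at $x=x_0$. By Lemma~\ref{size}, all of this takes $O(n^{3/2}\log^2n)$ time.

The canonical path from $q_0$ is the source trace followed by portal traces, which can be read from the stored step functions. Once a trace ends after level $L'-h$, the stored Package-Merge results complete the path. Lemma~\ref{reduction} turns it into a code.
\end{IEEEproof}

\section{All Quadratic Penalties at Once}
\label{frontier}

We turn to the frontier setting. An input of length $l=l_{\min}+k$ now pays $x+(x+1)+\cdots+(x+k-1)$. Up to a term independent of $l$, this is
\begin{equation}
\tfrac12\,(l^2+\alpha l),\qquad \alpha=2x-1-2l_{\min}.
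\label{alpha}
\end{equation}
The single function $x\mapsto F_x(q_0)$ therefore describes every penalty $l^2+\alpha l$ with $\alpha\ge0$.

The difficulty is that $x$ is real. Its breakpoints can be arbitrarily close together, so bisection need not end in $O(\log n)$ rounds. We instead split at values that predict the successors to within a constant.

\begin{lemma}
\label{events}
For each vertex $a\ge1$ there are \emph{events} $\xi(a,1)\le\cdots\le\xi(a,a)$ in $[0,\infty]$, each computable in $O(\log^4n)$ time, with the following property. If $x>0$ is not an event of $a$ and exactly $\hat g$ events of $a$ are smaller than $x$, then $\hat g\le g_x(a)\le\hat g+2$.
\end{lemma}

\begin{IEEEproof}
Let $\nu_x(\theta)$ count the entries of $B_x$ below $\theta$, and let $\omega(\theta)$ count the $w_i$ below $\theta$. Put $\theta_t=\theta x/(D^t(x+t))$. The merge that produces $B_x$ has $c=\omega(\theta_1)+\nu_{x+1}(\theta_1)$ entries below $\theta_1$. A group made wholly of these yields an entry of $B_x$ below $\theta$, and a group containing none of them does not. Hence $\lfloor c/D\rfloor\le\nu_x(\theta)\le\lceil c/D\rceil$.

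Apply this $J$ times. The rounding errors total less than $1$ in absolute value, and the remaining term $D^{-J}\nu_{x+J}(\theta_J)$ lies in $[0,1]$. With $\sigma_x(\theta)=\sum_{t=1}^JD^{-t}\omega(\theta_t)$, we obtain
\begin{equation}
-1<\nu_x(\theta)-\sigma_x(\theta)<2.
\label{count}
\end{equation}
The sum $\sigma_x(\theta)$ is nondecreasing in both $x$ and $\theta$. Define
$$
\xi(a,b)=\inf\{x>0:\sigma_x(w_{Da-b+1})\ge b\},
$$
which is nondecreasing in $b$.

By (\ref{test}), $g_x(a)\ge b$ exactly when $\nu_x(w_{Da-b+1})\ge b$. If $x>\xi(a,b)$, this holds by (\ref{count}), since $\nu_x$ is an integer. Conversely, if $g_x(a)\ge b\ge3$, then $\sigma_x(w_{Da-b+3})\ge\sigma_x(w_{Da-b+1})>b-2$, so $x\ge\xi(a,b-2)$. This proves the bounds on $g_x(a)$.

For fixed $\theta$, input $i$ contributes to $\omega(\theta_t)$ exactly when $x>tw_iD^t/(\theta-w_iD^t)$. We read this threshold as $\infty$ if its denominator is not positive, and as $0$ if $\theta=\infty$. For each $t$ the thresholds are sorted by $i$. The event $\xi(a,b)$ is the least threshold at which their cumulative weight, with weight $D^{-t}$ each, reaches $b$; it is $\infty$ if there is none. One cumulative weight takes $J$ binary searches. Searching each of the $J$ sequences therefore takes $O(\log^4n)$ time in all.
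\end{IEEEproof}

By (\ref{test}) and continuity, successors are left-continuous in $x$. A canonical path has at most $m$ nonzero vertices, each nondecreasing in $x$, so it changes at most $m^2$ times. We put breakpoints in a table only where the underlying path changes. All tables thus have $O(n^2)$ pieces.

\begin{lemma}
\label{continuous}
In the frontier setting, the step functions $\pi_t$ and the table of any start of size $N$ can be found in $O(N\log^6n)$ time.
\end{lemma}

\begin{IEEEproof}
All intervals $I$ are now open. The events of a box are the numbers $\xi(a,b)-t$ that lie in $I$, taken over its vertex positions $a\in C_t$ and counted with multiplicity. Initially there are $n^{O(1)}$ of them.

For each position, binary search on $b$ finds the number of its events and their median in $O(\log^5n)$ time. Split the box at the weighted median of these medians, as in \cite{JoMi}. At least a quarter of the events lie at or below the splitting point, and at least a quarter lie at or above it. Each resulting box therefore has at most three quarters as many events. After $O(\log n)$ rounds no events remain. By (\ref{area}), this takes $O(N\log^6n)$ time.

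Consider a box without events. We repeat the backward pass of Lemma~\ref{evaluate}, using tables on $I$ in place of values. The constant of that lemma becomes a function of $x$ common to the box, and it still cancels in (\ref{test}).

By Lemma~\ref{events}, a vertex position that is not a stop has at most three candidate successors in $C_{t+1}$. For consecutive candidates $b-1$ and $b$, the outcome of (\ref{test}) changes at most once on $I$, by Lemma~\ref{monotone}. To find the change, perform a binary search on the breakpoints of the table for $b-1$, and then on those of the table for $b$. On the interval that remains both are linear, and one linear equation gives the point. This takes $O(\log^2n)$ time. The table of the position is then a concatenation of at most three parts of existing tables, each with a linear function added.

A forward pass now obtains each $\pi_{t+1}$ on $I$ from $\pi_t$ and these changes of successor. It takes $O(|C_t|)$ time per step, since $\pi_t$ is monotone. The event-free boxes have total area $O(N\log n)$ by (\ref{area}), so their cost is within the bound. Finally, build the table of the start from (\ref{splice}), as in Lemma~\ref{discrete}.
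\end{IEEEproof}

Let $\mathcal P$ be the convex hull of the pairs $(\sum_ip_il_i,\sum_ip_il_i^2)$, taken over all $D$-ary prefix codes with $l_i\ge l_{\min}$, together with all points above or to the right of that hull.

\begin{theorem}
\label{hull}
For fixed $D$, any probabilities, any $l_{\min}$, and no upper bound on length, $\mathcal P$ has $O(n^{3/2}\log n)$ vertices. They can be listed deterministically with $O(n^{3/2}\log^7n)$ arithmetic operations and comparisons. A length vector for any one of them can then be found with $O(n\log n)$ more.
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{continuous} to the portal starts in increasing order and then to the source start. By Lemma~\ref{size}, this builds the table of $F_x(q_0)$ in the stated time. Tables share their nodes, so we must still bound the number of pieces of this one.

Cut the canonical path $(a_t(x))$ from $q_0$ into the source trace and the portal traces that follow it. At a breakpoint $x$, compare the path at $x$ with the path just to the right of $x$, and take the first trace in which they differ. If it is the source trace, charge $x$ to that change. Otherwise this trace begins on both paths at the same portal $q\ge1$ and the same step $t$. Charge $x$ to the change in the trace of $q$ at level $x+t$.

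No change is charged twice. For the source trace this is clear. For a portal $q$, suppose that $x<x'$, that $x+t=x'+t'$, and that $a_t(x)=a_{t'}(x')=q$. Then $t>t'$. Canonical paths strictly decrease until they reach $0$, and they are monotone in $x$. Hence
$$
q=a_t(x)<a_{t'}(x)\le a_{t'}(x')=q,
$$
a contradiction. By Lemmas~\ref{order} and~\ref{size}, the table has $O(n^{3/2}\log n)$ pieces, and one traversal lists them.

The vertices of $\mathcal P$ are exactly the points $(u,v)$ that minimize $v+\alpha u$ over $\mathcal P$ for an open interval of positive $\alpha$. By (\ref{alpha}) and Lemma~\ref{reduction}, they correspond to the distinct linear pieces of $F_x(q_0)$ on $x>l_{\min}+\frac12$. With $k_i=l_i-l_{\min}$, a piece has slope $\sum_ip_ik_i$ and intercept $\sum_ip_ik_i(k_i-1)/2$, and these determine $(u,v)$. To recover a code, choose $x$ inside the piece and follow the stored traces for at most $m$ steps.
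\end{IEEEproof}

The last step is Larmore's observation \cite{Larm} that a minimum-delay code lies at a vertex. We include its short proof.

\begin{theorem}
\label{mindelay}
For fixed $D$, any probabilities, any $\lambda>0$, any $l_{\min}$, and no upper bound on length, a length vector minimizing the delay (\ref{delay}) can be found deterministically with $O(n^{3/2}\log^7n)$ arithmetic operations and comparisons.
\end{theorem}

\begin{IEEEproof}
Write $y^+=\max\{y,0\}$. For real $c$ and $u,v\ge0$, the inequality $\Delta(u,v)\ge c$ is equivalent to
$$
v\ge\frac2\lambda\,(1-\lambda u)^+(c-u)^+.
$$
The right side is a product of nonnegative, nonincreasing convex functions of $u$, so it is convex and nonincreasing. The set where $\Delta\ge c$ is therefore convex and closed under moving up or to the right. If it contains the vertices of $\mathcal P$, it contains $\mathcal P$. So $\Delta$ attains its minimum at a vertex. Evaluate $\Delta$ at each vertex listed by Theorem~\ref{hull}, and recover the best one.
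\end{IEEEproof}

\section{Extensions}
\label{extensions}

Theorem~\ref{poly} also applies to the limited-fringe problem of \cite{Baer20}, in which the longest and shortest codewords may differ in length by at most $d$. Some optimal code has a shortest codeword of length at most $\lceil\log_Dn\rceil$. It thus suffices to try the feasible bounds $[l,l+d]$ for $0\le l\le\lceil\log_Dn\rceil$. For $D$ and $\varphi$ as in that theorem, this minimizes $\sum_ip_i\varphi(l_i)$ in $O(n^{3/2}\log^3n)$ time for every $d$. The bound given in \cite{Baer20} is $O(nd^2)$.

Our bounds concern the worst case. For a single penalty, Package-Merge has the better bound when $l_{\max}-l_{\min}$ is below about $\sqrt n\log^2n$. It also needs only linear space, which our algorithms do not achieve. We have not proved that the exponent $3/2$ is optimal, either for the running times or for the number of vertices of $\mathcal P$.

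Two restrictions are tied to particular steps of the proofs. First, an upper bound on length requires the margin in (\ref{margin}). That margin vanishes as a quadratic penalty approaches a linear one, which is why $\varphi$ is fixed in Theorem~\ref{poly} and why Theorems~\ref{hull} and~\ref{mindelay} have no $l_{\max}$. Second, tables require sums of shifted copies of $\delta$ to have short descriptions. Fractional moments such as $\varphi(l)=l^{3/2}$ satisfy (\ref{margin}) but lack this property, and we leave them open.

\begin{thebibliography}{99}

\bibitem{Baer06}
M.~B. Baer, ``Source coding for quasiarithmetic penalties,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, pp. 4380--4393, 2006.

\bibitem{Baer20}
M.~B. Baer, ``Twenty (or so) questions: $D$-ary length-bounded prefix coding,'' arXiv:cs/0602085, 2006.

\bibitem{ChLi}
S.~Chi and J.~Lian, ``A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs,'' arXiv:2611.37194, 2026.

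\bibitem{DSST}
J.~R. Driscoll, N.~Sarnak, D.~D. Sleator, and R.~E. Tarjan, ``Making data structures persistent,'' \emph{J. Comput. Syst. Sci.}, vol.~38, no.~1, pp. 86--124, 1989.

\bibitem{GGT}
G.~Gallo, M.~D. Grigoriadis, and R.~E. Tarjan, ``A fast parametric maximum flow algorithm and applications,'' \emph{SIAM J. Comput.}, vol.~18, no.~1, pp. 30--55, 1989.

\bibitem{GoZh}
M.~Golin and Y.~Zhang, ``A dynamic programming approach to length-limited Huffman coding,'' arXiv:0806.4899, 2008.

\bibitem{Huff}
D.~A. Huffman, ``A method for the construction of minimum-redundancy codes,'' \emph{Proc. IRE}, vol.~40, no.~9, pp. 1098--1101, 1952.

\bibitem{Humb}
P.~A. Humblet, ``Generalization of Huffman coding to minimize the probability of buffer overflow,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~2, pp. 230--232, 1981.

\bibitem{JoMi}
D.~B. Johnson and T.~Mizoguchi, ``Selecting the $K$th element in $X+Y$ and $X_1+X_2+\cdots+X_m$,'' \emph{SIAM J. Comput.}, vol.~7, no.~2, pp. 147--153, 1978.

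\bibitem{Larm}
L.~L. Larmore, ``Minimum delay codes,'' \emph{SIAM J. Comput.}, vol.~18, no.~1, pp. 82--94, 1989.

\bibitem{LaHi}
L.~L. Larmore and D.~S. Hirschberg, ``A fast algorithm for optimal length-limited Huffman codes,'' \emph{J. ACM}, vol.~37, no.~3, pp. 464--473, 1990.

\bibitem{LaPr}
L.~L. Larmore and T.~M. Przytycka, ``Parallel construction of trees with optimal weighted path length,'' in \emph{Proc. 3rd Annual Symposium on Parallel Algorithms and Architectures}, 1991, pp. 71--80.

\bibitem{LiMo}
M.~Liddell and A.~Moffat, ``Incremental calculation of minimum-redundancy length-restricted codes,'' \emph{IEEE Trans. Commun.}, vol.~55, no.~3, pp. 427--435, 2007.

\bibitem{Schi}
B.~Schieber, ``Computing a minimum-weight $k$-link path in graphs with the concave Monge property,'' \emph{J. Algorithms}, vol.~29, no.~2, pp. 204--222, 1998.

\bibitem{SeSe}
M.~Seddighin and S.~Seddighin, ``Fully dynamic Huffman coding in truly sublinear time,'' arXiv:2612.34503, 2026.

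\bibitem{Tarj}
R.~E. Tarjan, \emph{Data Structures and Network Algorithms}. Philadelphia, PA: SIAM, 1983.

\end{thebibliography}

\end{document}
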